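\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Zero Lyapunov exponents and the number of sensors]
{Zero Lyapunov exponents bound the number of sensors for almost sure
delay reconstruction, with application to bistochastic kernel
eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 37L30; Secondary: 37M10, 37D25, 35Q30.}
\keywords{delay coordinates; Lyapunov exponents; determining nodes;
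Sard theorem; bistochastic kernels; spatiotemporal pattern extraction}

\begin{document}

\begin{abstract}
We consider a smooth dissipative system, injective on its attractor
and with compact injective derivative, observed through a separating
family of sensors that depends analytically on position.
For every ergodic invariant measure, we prove that the two-sided time
series of almost any $m+1$ sensors determine almost every state, where
$m$ is the multiplicity of the zero Lyapunov exponent.
Neither the dynamics nor the sensors are perturbed, and the count does
not involve the attractor dimension or the nonzero exponents.
For flows with $m\leq1$ one sensor is enough.
This applies to the periodic two-dimensional Navier--Stokes equations
with any prescribed steady analytic force.
We then consider translation invariant Kuramoto--Sivashinsky measures
that have $m=2$, are ergodic under the sampling map and give no mass to
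relative periodic orbits.
For these, the eigenfunctions of the bistochastic single point delay
kernel span all translation invariant observables: exactly for almost
every sufficiently large finite set of lags, and in the limit for
equally spaced centered delays.
The values of $m$ are hypotheses, which we do not verify for the
numerically observed chaotic attractors.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The eigenfunctions of kernel operators built from delay coordinates
serve as data driven bases for the observables of a dynamical system.
Vales and Giannakis \cite{VG} developed a low rank algorithm that makes
such bases computable from millions of samples under the bistochastic
normalization of \cite{CH}.
They applied it to Kuramoto--Sivashinsky (KS) dynamics with the kernel
of vector valued spectral analysis (VSA) \cite{VSA}, which compares
time series recorded at single spatial points.
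The resulting eigenfunctions are known to be invariant under spatial
translations.
To use them as a basis one needs the converse, that every invariant
observable can be expanded in them.
This is a question about the dynamics: does the record of one sensor
contain the full state?

Embedding theorems of Takens type do not answer it.
They hold after a perturbation of the observable within a large family
of functions, whereas in an experiment the equation and the measured
quantity are prescribed.
The only freedom left is the position of the sensor, which is a single
real parameter in one space dimension.

In this work we show that this freedom suffices, provided that we ask
to recover almost every state of an invariant measure and that the
measure has no unnecessary zero Lyapunov exponents.
For smooth dissipative systems with analytic sensors, and for every
ergodic measure, almost any $m+1$ positions determine the state, where
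$m$ is the number of zero exponents (Theorem \ref{thm:map}).
The zero exponent produced by a flow costs no additional sensor
(Theorem \ref{thm:flow}).
In particular, if a two-dimensional periodic Navier--Stokes flow with
steady analytic force has no other zero exponent, then finitely many
vorticity readings at one point determine it almost surely, whatever
the viscosity.
For translation invariant, aperiodic KS measures with $m=2$ we again
reduce the count to one (Theorem \ref{thm:ks}), and deduce the
completeness of the VSA eigenfunctions (Corollary \ref{cor:vsa}).

The rest of Section \ref{sec:intro} fixes the setting and recalls the
ergodic theory that we use.
Section \ref{sec:delay} presents the main tool and compares it with
earlier approaches.
The bounds on the number of sensors are stated in Section
\ref{sec:bounds} and applied to the KS equation in Section
\ref{sec:application}, with conclusions in Section
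\ref{sec:conclusion}.
Appendix \ref{app:sard} establishes a Sard type lemma, and Appendix
\ref{app:proof} contains the remaining proofs.

\subsection{Dynamics and sensors}\label{sec:setting}
Let $H$ be a separable real Hilbert space.
\begin{assumption}\label{asm:dyn}
The map $T\colon H\to H$ is $C^\infty$.
The set $A\subset H$ is compact, $T(A)=A$, and $T$ is injective on $A$.
For every $u\in A$ the derivative $DT(u)$ is compact and injective.
The Borel probability measure $\mu$ on $A$ is invariant and ergodic
under $T$.
\end{assumption}
The box counting dimension of such a set is finite \cite{MP,Mane81}.
We denote it by $\dim A$.
The sensors are indexed by a set $\Xbb$, which is a connected open
subset of $\Rbb^d$ or a flat torus, with Lebesgue measure.
\begin{assumption}\label{asm:obs}
The map $h\colon\Xbb\times H\to\Rbb^q$ is $C^\infty$.
For $u\in A$ and $\xi\in H$, the functions $h(\cdot,u)$ and
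$D_uh(\cdot,u)\xi$ are real analytic on $\Xbb$.
The first one determines $u$ within $A$, and the second one vanishes
identically only if $\xi=0$.
\end{assumption}

For a parabolic equation, $T$ is the solution map over a fixed time and
$A$ is the global attractor.
Point evaluation is represented by $h(x,u)=(Tu)(x)$, which is smooth by
parabolic regularity and merely shifts the time series by one step.
For the periodic KS and Navier--Stokes equations considered below, the
conditions on $T$, $A$ and $h$ are classical.
They amount to smooth dependence on the data and smoothing
\cite{Henry}, backward uniqueness and existence of the attractor
\cite{Temam,CEES1}, and analyticity of solutions in space and time
\cite{FT89,CEES2,KR}.

We say that a Borel map on $A$ \emph{determines the state} if it is
injective on a Borel set of full $\mu$ measure.
A \emph{self-joining} is a $T\times T$ invariant probability measure on
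$A\times A$ whose two marginals equal $\mu$.

\subsection{Lyapunov exponents}\label{sec:lyapunov}
We use the multiplicative ergodic theorem and the strong stable
manifold theorem in the following form.

\begin{theorem}[\cite{Ruelle,Mane83,LL}]\label{thm:met}
Under Assumption \ref{asm:dyn} there is a set of Lyapunov exponents
$\chi\in\Rbb$, finite or accumulating only at $-\infty$, with the
following properties.
Let $\Lambda>0$ be such that $-\Lambda$ is not an exponent.
On an invariant Borel set $A_0$ of full measure there is a measurable
splitting
$$H=E^\Lambda(u)\oplus V^\Lambda(u),\qquad
  E^\Lambda(u)=\bigoplus_{\chi>-\Lambda}E_\chi(u).$$
\begin{enumerate}
\item Each $E_\chi(u)$ has finite constant dimension,
$DT(u)E_\chi(u)=E_\chi(Tu)$, and
$n^{-1}\log\norm{DT^n(u)\xi}\to\chi$ as $n\to\pm\infty$ for nonzero
$\xi\in E_\chi(u)$.
\item $DT(u)V^\Lambda(u)\subset V^\Lambda(Tu)$ and
$\limsup_{n\to\infty}n^{-1}\log\norm{DT^n(u)|_{V^\Lambda(u)}}<-\Lambda$.
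\item There is a $C^1$ submanifold through $u$, tangent to
$V^\Lambda(u)$, whose points $w$ satisfy
$\norm{T^nw-T^nu}\leq C(u)e^{-\Lambda n}$ for all $n\geq0$.
\end{enumerate}
\end{theorem}

We call $E_0(u)$ the \emph{neutral space}, with $E_0(u)=\{0\}$ if zero
is not an exponent, and we write
$$m=\dim E_0(u).$$
Continuous symmetries produce neutral directions.
A measure is usually called hyperbolic when it has no others.

\section{Delay reconstruction}\label{sec:delay}
Conditions under which partial observations determine a dissipative
system have been studied from two directions, through generic
observables \cite{Takens,SYC,Rob,BGS,KKZ} and through determining nodes
\cite{FT84,JT,FK,FR,KR}.
In Section \ref{sec:displace} we describe a third approach, and in
Section \ref{sec:alternatives} we compare it with these two.

\subsection{Sensor displacement}\label{sec:displace}
Suppose that two states $u$ and $v$ produce the same time series at
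$x$, and that a coincidence of this kind occurs for a set of positions
$x$ of positive measure.
One then expects that a small displacement of the sensor can be
compensated by a small change of $v$.
The displacement alters the time series by an amount that is stationary
in time.
The compensating perturbation should therefore neither grow nor decay,
which places it in the neutral space.

The next result makes this precise.
It assumes no regularity of $v$ as a function of $x$, and it allows the
two states to be observed in different ways.

\begin{proposition}\label{prop:main}
Let Assumption \ref{asm:dyn} hold, let $\Theta\subset\Rbb^p$ be open and
let $f,g\colon\Theta\times H\to\Rbb^q$ be $C^\infty$.
For almost every $\theta\in\Theta$ and every self-joining $\lambda$,
the following holds for $\lambda$-almost every pair $(u,v)$ such that
\begin{equation}\label{eq:coincide}
f(\theta,T^nu)=g(\theta,T^nv)\qquad\text{for all }n\in\Zbb.
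\end{equation}
For each $1\leq i\leq p$ there is $\xi\in E_0(v)$ with
\begin{equation}\label{eq:displace}
\partial_{\theta_i}f(\theta,T^nu)-\partial_{\theta_i}g(\theta,T^nv)
  =D_vg(\theta,T^nv)\,DT^n(v)\xi\qquad\text{for all }n\in\Zbb.
\end{equation}
\end{proposition}

When $m=0$, the proposition says that equal values at a sensor force
equal spatial derivatives there.
Applying it again to those derivatives gives equality to all orders,
and analyticity gives $u=v$.

In finite dimensions, the existence of a compensating vector comes from
Sard's theorem, as in the usual parametric transversality argument.
In Hilbert space Sard's theorem is false \cite{Kupka}.
We replace it by sliding along strong stable manifolds onto finite
dimensional slices, and by applying Yomdin's bound for near critical
values of polynomials \cite{Yomdin} on each slice.

\subsection{Alternative approaches}\label{sec:alternatives}
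Takens' theorem \cite{Takens} and its prevalent versions for fractal
and infinite dimensional attractors \cite{SYC,Rob} give injectivity on
the whole attractor for a typical observable.
Kalantarov, Kostianko and Zelik \cite{KKZ} use this to obtain a single
determining functional for dissipative equations.
Bara\'nski, Gutman and \'Spiewak \cite{BGS} introduced the almost sure
form of the problem that we follow here.
These results perturb the observable in a family rich enough to
interpolate at many states at once.
The family of point evaluations need not have this property.

The theory of determining nodes \cite{FT84} keeps point evaluations and
treats all solutions.
For the periodic two-dimensional Navier--Stokes equations, the number
of nodes in \cite{JT} is proportional to the Grashof number, and the
number of point values in \cite{FR,KR} is proportional to the attractor
dimension.
For the KS equation, Foias and Kukavica \cite{FK} showed that four
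suitably placed nodes suffice.
Kukavica and Robinson \cite{KR} derived a corresponding result for
finitely many delayed readings at four nearby points.
Our conclusions are weaker in that they discard a null set of states.
In exchange, the number of sensors depends only on $m$, in any space
dimension.
Reconstruction from very few sensors has also been studied numerically;
see \cite{WKM} for recent work.

\section{Bounds on the number of sensors}\label{sec:bounds}
In this section we state the general results, first for maps and then
for flows.
Their proofs are deferred to Appendix \ref{app:proof}.

\subsection{Discrete time}
The first result holds for every ergodic measure.

\begin{theorem}\label{thm:map}
Under Assumptions \ref{asm:dyn} and \ref{asm:obs}, for almost every
$(x_0,\ldots,x_m)\in\Xbb^{m+1}$ the time series
$$u\mapsto\bigl(h(x_j,T^nu)\bigr)_{0\leq j\leq m,\ n\in\Zbb}$$
determines the state.
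\end{theorem}

\begin{remark}\label{rem:map}
\
\begin{enumerate}
\item If $\mu$ has no zero exponent, one sensor suffices.
The number of positive exponents and their multiplicities are
irrelevant.
We do not assume that a linear perturbation can be detected by that
sensor.
\item The measure may be singular and its support fractal.
Since $A$ is finite dimensional, a statement about typical initial
conditions in $H$ would give no information about $\mu$.
\item Neutral directions can be a true obstruction.
Suppose that a scalar equation on a circle and its measure are invariant
under translations and under $u(x)\mapsto u(-x)$.
A state and its mirror image about a sensor produce the same time series
there.
One sensor then fails, unless almost every state is even about it.
\end{enumerate}
\end{remark}

\subsection{Continuous time}
We now consider a semiflow $\Phi^t$ on $H$.
\begin{assumption}\label{asm:flow}
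The map $(t,u)\mapsto\Phi^tu$ is $C^\infty$ for $t>0$.
The measure $\mu$ is invariant under the flow induced on $A$, and
Assumption \ref{asm:dyn} holds with $T=\Phi^\tau$ for some $\tau>0$.
\end{assumption}
The ergodicity of $\Phi^\tau$ is no restriction when $\mu$ is ergodic for
the flow, since it then holds for all but countably many $\tau$
\cite{PS}.
Unless $\mu$ is concentrated on an equilibrium, the direction of the
flow is neutral and Theorem \ref{thm:map} asks for at least two sensors.
The next result removes one of them.

\begin{theorem}\label{thm:flow}
Under Assumptions \ref{asm:obs} and \ref{asm:flow}, suppose that
$m\leq1$.
Then for almost every $x\in\Xbb$ the time series
$u\mapsto(h(x,\Phi^tu))_{t\in\Rbb}$ determines the state.
\end{theorem}

When the time series is analytic, finitely many of its values are
enough.
This step adapts a known argument on generic sampling times
\cite{Sontag,KR}.

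\begin{lemma}\label{lem:lags}
Under Assumptions \ref{asm:obs} and \ref{asm:flow}, fix $x\in\Xbb$.
Suppose that $t\mapsto h(x,\Phi^tu)$ is real analytic for every
$u\in A$, and that this time series determines the state.
Then for every integer $J>\dim A$ and almost every
$(t_1,\ldots,t_J)\in\Rbb^J$, the delay map
$u\mapsto(h(x,\Phi^{-t_j}u))_{j=1}^J$ determines the state.
\end{lemma}

Taking $h(x,u)$ to be the vorticity of $\Phi^1u$ at $x$, which
determines a divergence free field of zero mean, we obtain the
following.

\begin{corollary}\label{cor:nse}
Consider the Navier--Stokes equations on a two-dimensional torus with
zero mean velocity, any positive viscosity and any steady real analytic
force of zero mean.
Let $\mu$ be an ergodic invariant measure on the global attractor $A$.
\begin{enumerate}
\item The vorticity time series at almost any $m+1$ points determine
the state.
\item If $m\leq1$ and $J>\dim A$, then for almost every point and almost
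every choice of $J$ times, the $J$ values of the vorticity at that point
determine the state.
\end{enumerate}
\end{corollary}

\section{Application}\label{sec:application}
We return to the setting of \cite{VG}, the KS equation
\begin{equation}\label{eq:ks}
\partial_tu=-u\partial_xu-\partial_x^2u-\partial_x^4u
\end{equation}
on $\Xbb=\Rbb/L\Zbb$, with arbitrary $L>0$.
Here $H$ consists of the square integrable functions of zero mean, $A$ is
the global attractor, and $T=\Phi^{\Delta t}$ for a sampling timestep
$\Delta t>0$.
For $u\in A$ we write $u(t,x)=(\Phi^tu)(x)$, which is a real analytic
function on $\Rbb^2$.
The translations $S_yu=u(\cdot+y)$ commute with the flow.
We call $u$ \emph{relative periodic} if $u(t+s,x+y)\equiv u(t,x)$ for
some $(s,y)$ with $s\neq0$.
This includes equilibria and traveling waves.

\begin{assumption}\label{asm:ks}
The probability measure $\mu$ on $A$ is invariant under the flow and
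under translations, and is ergodic under $T$.
It gives no mass to relative periodic states, and $m=2$.
\end{assumption}

The vectors $\partial_tu$ and $\partial_xu$ are neutral, so $m=2$ is the
least possible value under the other conditions.

\subsection{Single point time series}
Theorem \ref{thm:map} gives three sensors under Assumption \ref{asm:ks}.
By the last item of Remark \ref{rem:map}, a reduction to one sensor has
to use the form of the equation.
We use the fact that the nonlinearity in \eqref{eq:ks} forces
$\partial_xu$ to have negative skewness.

\begin{theorem}\label{thm:ks}
Under Assumption \ref{asm:ks}, for every $x\in\Xbb$ the sampled time
series $u\mapsto(u(n\Delta t,x))_{n\in\Zbb}$ determines the state.
\end{theorem}

\subsection{Completeness of the eigenfunctions}
VSA works on $\Omega=A\times\Xbb$ with the product $\sigma$ of $\mu$ and
normalized Lebesgue measure.
Given lags $t_1,\ldots,t_J$ and a bandwidth $\varepsilon>0$, let
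$$W(u,x)=\bigl(u(-t_j,x)\bigr)_{j=1}^J,\qquad
  \kappa(\omega,\omega')=\exp\Bigl(
  -\frac{\norm{W(\omega)-W(\omega')}_2^2}{\varepsilon J}\Bigr).$$
Let $\mathcal K$ be the integral operator with kernel $\kappa$ on
$L^2(\Omega,\sigma)$.
Its bistochastic normalization \cite{CH,VG} is the compact self-adjoint
operator
$$\mathcal P=d^{-1}\mathcal Kq^{-1}\mathcal Kd^{-1},\qquad
  d=\mathcal K1,\qquad q=\mathcal K(1/d).$$
The translation invariant observables form the closed subspace
$$\mathcal H=\{F\circ\pi:F\in L^2(A,\mu)\},\qquad\pi(u,x)=S_xu.$$
The eigenfunctions of $\mathcal P$ with nonzero eigenvalues belong to
$\mathcal H$, because $W$ is a function of $\pi$ \cite{VSA,VG}.
We obtain the converse.

\begin{corollary}\label{cor:vsa}
Let Assumption \ref{asm:ks} hold.
\begin{enumerate}
\item For every $J>\dim A$, almost every $(t_1,\ldots,t_J)\in\Rbb^J$ and
every $\varepsilon>0$, the eigenfunctions of $\mathcal P$ with nonzero
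eigenvalues provide an orthonormal basis of $\mathcal H$.
\item For the lags $n\Delta t$, $\abs n\leq N$, and any bandwidths, let
$\Pi_N$ be the orthogonal projection onto the closed span of these
eigenfunctions.
Then $\Pi_N\varphi\to\varphi$ in $L^2$ as $N\to\infty$, for every
$\varphi\in\mathcal H$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:vsa}
\
\begin{enumerate}
\item The lags in \cite{VG} are $0,\Delta t,\ldots,(J-1)\Delta t$.
For $J=2N+1$, centering them conjugates $\mathcal P$ by the unitary
shift of $N$ timesteps.
The computation is unchanged, but each value of an eigenfunction is
assigned to the middle of its delay window.
We do not prove the second statement for uncentered windows.
\item A null set of states has to be discarded.
All odd solutions vanish at $x=0$ for all times, so that sensor cannot
distinguish them.
\item For $L=22$, close to the value $7\pi$ used in \cite{VG}, the leading
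exponents computed in \cite{CDS} are
$$0.048,\ 0,\ 0,\ -0.003,\ -0.189,\ \ldots$$
This is consistent with $m=2$, although the fourth exponent is small.
We know of no proof of Assumption \ref{asm:ks} for the measure sampled
in those computations.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For smooth dissipative systems with analytic sensors, we bounded the
number of sensors needed for almost sure reconstruction by one plus the
number of zero Lyapunov exponents.
We reduced it to one for flows with a simple zero exponent and for KS
measures satisfying Assumption \ref{asm:ks}.
In the latter case this identifies the space spanned by the bistochastic
VSA eigenfunctions.

The results are qualitative.
It remains open to bound the sensitivity of the reconstruction to
noise, to decide whether finitely many equally spaced delays suffice,
and to remove the condition $m=2$ for the KS equation.

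\appendix
\section{Near critical values}\label{app:sard}
We use the following result of Yomdin.

\begin{theorem}[{\cite{Yomdin}, \cite[Chapter 1]{YC}}]\label{thm:yomdin}
Let $P$ be a real polynomial of degree at most $k$ in $n$ variables, and
let $\mathbb B$ be a ball of radius $R$.
For every $\eta>0$, the set
$\{P(z):z\in\mathbb B,\ \abs{\nabla P(z)}\leq\eta\}$
can be covered by $C(n,k)$ intervals of length $\eta R$, where $C(n,k)$
depends only on $n$ and $k$.
\end{theorem}

Let Assumption \ref{asm:dyn} hold.
Fix $d_0>\dim A$ and a bound $M\geq2$ for $\norm{DT}$ on a neighborhood
of $A$.
Choose an integer $k$ and a number $\Lambda$, with $-\Lambda$ not an
exponent, such that
\begin{equation}\label{eq:params}
k>3d_0+6,\qquad e^\Lambda\geq M^k.
\end{equation}
Let $A_0$ be the corresponding set from Theorem \ref{thm:met}.

Let $f$ and $g$ be as in Proposition \ref{prop:main} with $p=1$, and let
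$I\subset\Theta$ be a compact interval.
For $u\in A$ and $J,N\in\Nbb$ define
$$\Gamma_N(\theta,w)=\bigl(f(\theta,T^{2N+j}u)-g(\theta,T^jw)
  \bigr)_{0\leq j<J}\in\Rbb^{qJ}.$$
We call $\theta\in I$ \emph{critical for $u$} if there are $v\in A_0$ and
$J,\ell\in\Nbb$ with the following property.
For infinitely many $N$ there is $c\in\Rbb^{qJ}$, $\abs c\leq\ell$, such
that at the point $(\theta,w)=(\theta,T^{2N}v)$
\begin{equation}\label{eq:critical}
\Gamma_N=0,\qquad c\cdot\partial_\theta\Gamma_N=1,\qquad
  \norm{c\cdot D_w\Gamma_N\,DT^N(T^Nv)}\leq\ell e^{-\Lambda N}.
\end{equation}

\begin{lemma}\label{lem:sard}
For every $u\in A$, the values $\theta\in I$ that are critical for $u$
form a Lebesgue null set.
\end{lemma}
\begin{proof}
\emph{Reduction to a fixed slice direction.}
Take a countable dense subset of $H$, and consider the subspaces spanned
by finitely many of its elements.
For $v\in A_0$, the closed subspace $V^\Lambda(v)$ has finite
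codimension, so one of these subspaces $F$ is a complement of it.
Projection along $F$ maps the strong stable manifold of $v$
diffeomorphically onto a neighborhood in $V^\Lambda(v)$, locally at $v$.
Hence, for $\ell$ large enough, every $v_0$ with $\norm{v_0-v}<1/\ell$
admits a point $\hat v\in v_0+F$ such that
\begin{equation}\label{eq:slice}
\norm{\hat v-v}\leq\ell\norm{v_0-v},\qquad
  \norm{T^n\hat v-T^nv}\leq\ell e^{-\Lambda n}\quad(n\geq0).
\end{equation}
There are countably many triples $(F,J,\ell)$, so we may fix one.
Let $Z_N$ be the set of $\theta\in I$ for which \eqref{eq:critical} holds
with some $\abs c\leq\ell$ and some $v\in A_0$ having property
\eqref{eq:slice}.
By the Borel--Cantelli lemma, it suffices to show that the outer
measures of the sets $Z_N$ are summable.
Below, $N$ is large and $C$ denotes constants that depend only on
$T,A,f,g,I,k,F,J,\ell$.

\emph{Derivative bounds.}
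There is $r_0>0$ such that
\begin{equation}\label{eq:deriv}
\norm{D^jT^n(w)}\leq CM^{jn}\qquad\text{if }1\leq j\leq k\text{ and }
  \operatorname{dist}(w,A)\leq r_0M^{-n}.
\end{equation}
Indeed, for small $r_0$ the first $n$ iterates of such a point stay in a
neighborhood of $A$ where $\norm{DT}\leq M$ and the first $k$ derivatives
of $T$ are bounded.
This gives the case $j=1$.
For $j\geq2$, the chain rule and induction on $j$ show that
$b_i=\norm{D^jT^i(w)}$ satisfies $b_{i+1}\leq Mb_i+CM^{ji}$.
Since $M^j>M$, this proves \eqref{eq:deriv}.

\emph{Polynomial approximation.}
Put
$$\delta=M^{-3N},\qquad\eta=M^{(3-k)N}.$$
Cover $I\times A$ by at most $C\delta^{-(d_0+1)}$ cells of the form
$\abs{\theta-\theta_0}\leq\delta$, $\norm{v-v_0}\leq\delta$, with
$(\theta_0,v_0)\in I\times A$.
Fix one cell and define
$$\Psi(\theta,z)=\Gamma_N\bigl(\theta,T^{2N}(v_0+z)\bigr),\qquad
  z\in F,\quad\norm z\leq(\ell+1)\delta.$$
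The derivatives of $f(\cdot,T^nu)$ on $I$ are bounded uniformly in $n$.
With \eqref{eq:deriv}, this bounds the derivatives of $\Psi$ of order
$k$ by $CM^{2kN}$.
Let $\Psi_0$ be the Taylor polynomial of $\Psi$ of degree $k-1$ at
$(\theta_0,0)$.
For $\theta\in I$ with $\abs{\theta-\theta_0}\leq\delta$ we get
\begin{equation}\label{eq:taylor}
\abs{\Psi-\Psi_0}+\norm{D\Psi-D\Psi_0}\leq CM^{2kN}\delta^{k-1}=C\eta.
\end{equation}

\emph{Near criticality.}
Let $(\theta,v)$ be a point of the cell that witnesses $\theta\in Z_N$,
with multiplier $c$.
Take $\hat v=v_0+z$ from \eqref{eq:slice}, so that
$\norm z\leq(\ell+1)\delta$.
The points $T^{2N}\hat v$ and $T^{2N}v$ are within
$\ell e^{-2\Lambda N}$ of each other.
The first two relations of \eqref{eq:critical} therefore give
$$\abs{\Psi(\theta,z)}+\abs{1-c\cdot\partial_\theta\Psi(\theta,z)}
  \leq Ce^{-2\Lambda N}\leq C\eta.$$
Next, $c\cdot\partial_z\Psi(\theta,z)$ is the restriction to $F$ of
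$$c\cdot D_w\Gamma_N(\theta,T^{2N}\hat v)\,DT^N(T^N\hat v)\,DT^N(\hat v).$$
Replacing $\hat v$ by $v$ changes the first factor by at most
$Ce^{-2\Lambda N}$.
By \eqref{eq:slice} and \eqref{eq:deriv} with $j=2$, it changes the
second factor by at most $CM^{2N}e^{-\Lambda N}$.
After these two replacements, the product of the first two factors is
bounded by \eqref{eq:critical}.
The last factor has norm at most $CM^N$.
Using \eqref{eq:params}, we conclude that
$$\norm{c\cdot\partial_z\Psi(\theta,z)}\leq CM^{3N}e^{-\Lambda N}
  \leq C\eta.$$

Now consider the polynomial
$$P(\theta,z,c)=\theta-c\cdot\Psi_0(\theta,z).$$
It depends on the cell but not on the witness, and it has degree at most
$k$ in $1+\dim F+qJ$ variables.
The last estimates and \eqref{eq:taylor} show that
$$\abs{\nabla P(\theta,z,c)}\leq C\eta,\qquad
  \abs{P(\theta,z,c)-\theta}\leq C\eta$$
at the point constructed above, which lies in a ball of radius $C$.
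By Theorem \ref{thm:yomdin}, the values $\theta$ witnessed in one cell
lie in a set of measure at most $C\eta$.
Summing over the cells, the outer measure of $Z_N$ is at most
$$C\delta^{-(d_0+1)}\eta=CM^{(3d_0+6-k)N},$$
which is summable by \eqref{eq:params}.
\end{proof}

\section{Proofs}\label{app:proof}
We use two standard facts throughout.
First, projections of Borel subsets of Polish spaces are measurable for
every completed probability measure, so Fubini's theorem applies to
them.

Second, let $W$ be a Borel map on $A$ that generates a $T$ invariant
$\sigma$-algebra, as a two-sided time series does.
Disintegrate $\mu$ into conditional measures $\mu_s$ on the fibers of
$W$.
The \emph{relatively independent joining} \cite{Furstenberg}
$$\lambda_W=\int\mu_s\otimes\mu_s\,d(W_*\mu)(s)$$
is a self-joining carried by the pairs with $W(u)=W(v)$.
If it is carried by the diagonal, then almost every $\mu_s$ is a point
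mass, so $W$ determines the state.

\subsection{Sensor displacement}
We first show that stationary solutions of the linearized dynamics can
be taken neutral.

\begin{lemma}\label{lem:neutral}
Let $\lambda$ be a self-joining.
On an invariant set of pairs, let $\Xi(u,v)$ be a measurable family of
nonempty finite dimensional affine subspaces of $H$ such that
$DT(v)\Xi(u,v)=\Xi(Tu,Tv)$.
Then $\Xi(u,v)$ meets $E_0(v)$ for $\lambda$-almost every such pair.
\end{lemma}
\begin{proof}
Theorem \ref{thm:met} with small $\Lambda$ gives a splitting
$H=E_+\oplus E_0\oplus V$, where $E_+$ collects the positive exponents.
Let $\pi_+$ and $\pi_V$ be the associated projections.
By the Poincar\'e recurrence theorem, a measurable function that tends to
zero along almost every forward orbit, or along almost every backward
orbit, vanishes almost everywhere.

Put $r(u,v)=\min\{\norm{\pi_V\xi}:\xi\in\Xi(u,v)\}$.
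For any $\xi\in\Xi(u,v)$ we have
$r(T^nu,T^nv)\leq\norm{DT^n(v)\pi_V\xi}\to0$, so $r=0$ almost
everywhere.
Thus $\Xi'=\Xi\cap(E_+\oplus E_0)$ is nonempty.
It is equivariant because $DT$ is injective and respects the splitting.
The function $\min\{\norm{\pi_+\xi}:\xi\in\Xi'\}$ tends to zero along
backward orbits, so it vanishes as well.
\end{proof}

Applied on the diagonal with $\Xi$ a single point, the lemma shows that
the generators of the flow and of translations are neutral.

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix the index $i$.
Define criticality as in Appendix \ref{app:sard} with respect to
$\theta_i$, with the other coordinates frozen.
The set of $(\theta,u)$ such that $\theta$ is critical for $u$ is the
projection of a Borel set.
By Lemma \ref{lem:sard} and Fubini's theorem, almost every $\theta$ is
noncritical for $\mu$-almost every $u$.
Fix such a $\theta$ and a self-joining $\lambda$.

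Let $Y$ be the invariant set of pairs satisfying \eqref{eq:coincide}.
Denote the left side of \eqref{eq:displace} by $b_n(u,v)$.
For $J\in\Nbb$ put
$$b=(b_j)_{0\leq j<J},\qquad
  O(v)\xi=\bigl(D_vg(\theta,T^jv)DT^j(v)\xi\bigr)_{0\leq j<J}.$$
We claim that $b(u,v)\in O(v)E^\Lambda(v)$ for almost every pair in $Y$,
with $\Lambda$ as in \eqref{eq:params}.

Suppose that this fails.
Then there are a constant $\ell_1$ and a set $Y_1\subset Y$ of positive
measure such that each pair in $Y_1$ admits a vector $c$ with
$$\abs c\leq\ell_1,\qquad c\cdot b(u,v)=1,\qquad
  c\cdot O(v)E^\Lambda(v)=\{0\}.$$
Let $\pi^\Lambda(v)$ be the projection onto $V^\Lambda(v)$ along
$E^\Lambda(v)$.
For large $\ell_2$, the set $Y_2$ of pairs with
$$\norm{DT^n(v)\pi^\Lambda(v)}\leq\ell_2e^{-\Lambda n}
  \qquad\text{for all }n\geq0$$
has measure at least $1-\lambda(Y_1)/2$.
By invariance, for every $N$ the event
$$(T^{2N}u,T^{2N}v)\in Y_1,\qquad(T^Nu,T^Nv)\in Y_2$$
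has measure at least $\lambda(Y_1)/2$.
By Fatou's lemma it occurs for infinitely many $N$ on a set of positive
measure.

At such an $N$, take the vector $c$ of the pair $(T^{2N}u,T^{2N}v)$.
The first two relations of \eqref{eq:critical} hold.
We have $D_w\Gamma_N=-O(T^{2N}v)$, and $DT^N$ maps $E^\Lambda$ into
$E^\Lambda$.
Hence
$$\norm{c\cdot O(T^{2N}v)DT^N(T^Nv)}
  =\norm{c\cdot O(T^{2N}v)DT^N(T^Nv)\pi^\Lambda(T^Nv)}
  \leq\ell e^{-\Lambda N}$$
for a constant $\ell$ independent of $N$.
Both marginals of $\lambda$ equal $\mu$, so $v\in A_0$ almost surely and
$\theta$ is critical for a set of $u$ of positive measure.
This contradiction proves the claim.

Since $DT$ is bijective between the spaces $E^\Lambda$, the claim and
invariance show that the equations \eqref{eq:displace} with
$\abs n\leq J$ have a solution in $E^\Lambda(v)$, for every $J$.
The solution sets are nested nonempty affine subspaces of a finite
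dimensional space.
Their intersection $\Xi(u,v)$ is therefore nonempty.
It is measurable and equivariant, and Lemma \ref{lem:neutral} completes
the proof.
\end{proof}

\subsection{Bounds on the number of sensors}
We write $h^{(r)}(x,u)=(\partial_x^\alpha h(x,u))_{\abs\alpha\leq r}$
for the spatial jet of order $r$.
Proposition \ref{prop:main} is applied to countably many pairs $(f,g)$
at a time, so a single null set of parameters is excluded.

\begin{proof}[Proof of Theorem \ref{thm:map}]
For almost every $v$, the functions $D_vh(\cdot,v)\xi$ with
$\xi\in E_0(v)$ form an $m$-dimensional space of analytic functions on
$\Xbb$.
A nonzero analytic function vanishes only on a null set.
Thus evaluation at almost any point lowers the dimension of the common
kernel, as long as that kernel is nontrivial.
By Fubini's theorem, for almost every $(x_1,\ldots,x_m)$ and almost
every $v$,
\begin{equation}\label{eq:unisolvent}
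\xi\in E_0(v),\quad D_vh(x_j,v)\xi=0\ \ (1\leq j\leq m)
  \quad\Longrightarrow\quad\xi=0.
\end{equation}

Take $\theta=(x_0,\ldots,x_m)$ satisfying \eqref{eq:unisolvent} and the
conclusion of Proposition \ref{prop:main} for
$$f=g=\bigl(h^{(r)}(x_0,\cdot),h(x_1,\cdot),\ldots,h(x_m,\cdot)\bigr),
  \qquad r=0,1,2,\ldots$$
Let $W$ be the time series of the theorem.
We show by induction on $r$ that $\lambda_W$-almost every pair satisfies
$h^{(r)}(x_0,T^nu)=h^{(r)}(x_0,T^nv)$ for all $n$.
The case $r=0$ holds by the definition of $\lambda_W$.

Given the statement for $r$, apply \eqref{eq:displace} to a coordinate
of $x_0$.
The last $m$ components of its left side vanish, so $\xi=0$ by
\eqref{eq:unisolvent}.
The remaining components give the statement for $r+1$.
Hence $h(\cdot,u)-h(\cdot,v)$ vanishes to infinite order at $x_0$.
Assumption \ref{asm:obs} gives $u=v$, so $\lambda_W$ is carried by the
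diagonal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
The result is trivial if $\mu$ is concentrated on an equilibrium.
Otherwise, by ergodicity, $\partial_tv\neq0$ almost surely, and this
vector spans $E_0(v)$.
Write $h_u(t,x)=h(x,\Phi^tu)$ and
$$a(x)=\int\abs{\partial_th_u(0,x)}^2\,d\mu(u).$$
If $a(x)=0$, then $h_u(t,x)$ is constant in $t$ for every $u$ in the
support of $\mu$.
If this happened on a set of $x$ of positive measure, Assumption
\ref{asm:obs} would make every such $u$ an equilibrium.
So $a(x)>0$ almost everywhere.

Fix $x$ with $a(x)>0$ at which Proposition \ref{prop:main} holds for
$f=g=h^{(r)}$, for all $r$.
Let $W$ be the continuous time series at $x$.
For $\lambda_W$-almost every pair we have
$\partial_th_u(t,x)=\partial_th_v(t,x)$ for all $t$.
The proposition with $r=0$ gives numbers $\beta_i$ such that
$$\partial_{x_i}h_u-\partial_{x_i}h_v=\beta_i\,\partial_th_v
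  \qquad\text{at }(n\tau,x),\quad n\in\Zbb.$$
Taking the inner product with $\partial_th_u=\partial_th_v$ yields
$$\partial_{x_i}h_u\cdot\partial_th_u-\partial_{x_i}h_v\cdot\partial_th_v
  =\beta_i\abs{\partial_th_v}^2.$$
We average over $n\geq0$.
By the ergodic theorem, the two terms on the left have the same limit,
while the right side tends to $\beta_ia(x)$.
Thus $\beta_i=0$, and the jets of order one agree at all times $n\tau$.

Suppose that the jets of order $r\geq1$ agree at these times.
The proposition provides $\xi=\beta\,\partial_tv$.
The component of order zero of \eqref{eq:displace} reads
$0=\beta\,\partial_th_v(n\tau,x)$ for all $n$.
Since $a(x)>0$, we get $\beta=0$, so the jets of order $r+1$ agree.
As before, it follows that $u=v$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lags}]
The flow acts on $A$ by measure preserving homeomorphisms.
After a shift in time, it suffices to consider samples at positive times
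$s=(s_1,\ldots,s_J)$.
Let $A_1$ be a Borel set of full measure on which the time series is
injective.
Fix $u\in A_1$, and put
$$G(t,v)=h(x,\Phi^tu)-h(x,\Phi^tv),$$
which is smooth on $(0,\infty)\times H$.

Suppose that $v\in A_1\setminus\{u\}$ and $G(s_j,v)=0$ for all $j$.
Some component of $G(\cdot,v)$ is a nonzero analytic function, so each
$s_j$ is a simple zero of one of its time derivatives.
Fix the component and the orders of these derivatives, for which there
are countably many choices.
By the implicit function theorem, the resulting $J$ equations determine
$s$ locally as a smooth function of $v$.
By separability, all such tuples $s$ lie in countably many Lipschitz
images of subsets of $A$.
These images are null in $\Rbb^J$ because $J>\dim A$.

By Fubini's theorem, for almost every $s$, almost no $u\in A_1$ shares
its samples with another point of $A_1$.
\end{proof}

Corollary \ref{cor:nse} follows from Theorems \ref{thm:map} and
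\ref{thm:flow} and Lemma \ref{lem:lags}, after choosing $\tau$ so that
$\Phi^\tau$ is ergodic.

\subsection{Kuramoto--Sivashinsky dynamics}
Assumption \ref{asm:ks} is in force from now on.
We write $\nabla=(\partial_t,\partial_x)$, let $e_1,e_2$ be the standard
basis of the $(t,x)$ plane, and put $z_n=n\Delta t\,e_1$.
Let $\varrho$ be the distribution of $\nabla u(0,0)\in\Rbb^2$ under $\mu$,
and let $\Ebb$ denote the $\mu$ average of a quantity at $(0,0)$.

\begin{lemma}\label{lem:group}
We have $\Ebb(\partial_xu)^3<0$, and $\varrho$ is not carried by a line
through the origin.
The matrices $B$ such that $B^\top$ preserves $\varrho$ form a finite
group $\mathcal G$.
\end{lemma}
\begin{proof}
Put $m_j=\Ebb(\partial_x^ju)^2$.
Equation \eqref{eq:ks} gives
$$\frac12\frac{d}{dt}\int u^2=\int u_x^2-\int u_{xx}^2,\qquad
  \frac12\frac{d}{dt}\int u_x^2=\int u_{xx}^2-\int u_{xxx}^2
  -\frac12\int u_x^3.$$
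Averaging and using both invariances of $\mu$, we obtain $m_1=m_2$ and
$\Ebb u_x^3=2(m_2-m_3)$.
Integration by parts gives $\Ebb(u_{xxx}+u_x)^2=m_3-2m_2+m_1$.
Therefore
$$\Ebb u_x^3=-2\,\Ebb(u_{xxx}+u_x)^2.$$
If this vanished, every solution in the support of $\mu$ would be a
linear combination of $\cos x$ and $\sin x$ at all times.
Then \eqref{eq:ks} reduces to $u_t=-uu_x$, whose right side is a second
harmonic.
This forces $u=0$, which is excluded.

If $\varrho$ were carried by a line through the origin, there would be
$p\neq0$ with $p\cdot\nabla u\equiv0$ for every $u$ in the support of
$\mu$.
Every such $u$ is relative periodic, so this is also excluded.

The matrix of second moments of $\varrho$ is thus positive definite and
is preserved by $\mathcal G$.
Hence $\mathcal G$ is conjugate to a closed subgroup of $O(2)$.
An infinite closed subgroup of $O(2)$ contains $-I$.
This is impossible here, because $\varrho$ has a nonzero third moment.
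\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ks}]
By translation invariance we may take $x=0$.
Let $W(u)=(u(z_n))_{n\in\Zbb}$.
For almost every $v$ the neutral vectors $\partial_tv$ and $\partial_xv$
are independent, since $v$ is not relative periodic.
So $E_0(v)=\{p\cdot\nabla v:p\in\Rbb^2\}$.

\emph{Form of the displacement identity.}
For $r\geq0$, $B\in\mathcal G$ and
$\theta\in(-\Delta t,\Delta t)\times\Rbb$, consider
$$f(\theta,u)=\bigl(\partial^\alpha u(z_1+\theta)\bigr)_{\abs\alpha\leq r},
  \qquad
  g(v)=\bigl(\partial_z^\alpha[v(z_1+Bz)]_{z=0}\bigr)_{\abs\alpha\leq r}.$$
These involve only positive times, so they are smooth in $\theta$ and in
the initial condition in $H$.
Choose one $\theta$ at which Proposition \ref{prop:main} holds for all
$r$ and $B$.
The shift $u\mapsto u(\cdot-\theta)$ preserves $\mu$ and commutes with
$T$.
Applying it to the first coordinate of $\lambda_W$ gives a self-joining,
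to which we apply the proposition.

Undoing the shift, we obtain the following for $\lambda_W$-almost every
pair.
Suppose that
\begin{equation}\label{eq:jets}
\partial^\alpha u(z_n)=\partial_z^\alpha[v(z_n+Bz)]_{z=0}
  \qquad(\abs\alpha\leq r,\ n\in\Zbb).
\end{equation}
Then there are $p_1,p_2\in\Rbb^2$ with
\begin{equation}\label{eq:jets2}
\partial_i\partial^\alpha u(z_n)
  =\partial_z^\alpha[(p_i\cdot\nabla v)(z_n+Bz)]_{z=0}
  \qquad(\abs\alpha\leq r,\ n\in\Zbb).
\end{equation}
Here we used that $g$ does not depend on $\theta$, and that the solution
of the linearized equation with data $p\cdot\nabla v$ is $p\cdot\nabla v$.

\emph{Induction on the order.}
Relation \eqref{eq:jets} holds for $r=0$.
Let $B$ be the matrix whose columns are the resulting $p_1,p_2$, so that
$$\nabla u(z_n)=B^\top\nabla v(z_n)\qquad(n\in\Zbb).$$
By the ergodic theorem, both sequences $\nabla u(z_n)$ and
$\nabla v(z_n)$ equidistribute with respect to $\varrho$.
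Hence $B\in\mathcal G$, and \eqref{eq:jets} holds with this $B$ and
$r=1$.

Suppose that it holds for some $r\geq1$.
Comparing it with the case $\alpha=0$ of \eqref{eq:jets2} gives
$(p_i-Be_i)\cdot\nabla v(z_n)=0$ for all $n$.
By Lemma \ref{lem:group} the vectors $\nabla v(z_n)$ span $\Rbb^2$, so
$p_i=Be_i$.
Then \eqref{eq:jets2} gives \eqref{eq:jets} for $r+1$.
By analyticity we conclude that
\begin{equation}\label{eq:twist}
u(z_n+z)=v(z_n+Bz)\qquad(z\in\Rbb^2,\ n\in\Zbb).
\end{equation}

\emph{Identification of $B$.}
Since $u$ has the period $Le_2$, \eqref{eq:twist} shows that $v$ has the
period $LBe_2$.
The cases $n=1$ and $n=0$ give
$$v(z_1+Bz)=u(z_1+z)=v(Bz_1+Bz),$$
so $v$ also has the period $\Delta t\,(Be_1-e_1)$.
As $v$ is not relative periodic, both periods have zero time component.
Thus $Be_2=ae_2$ and $Be_1=e_1+ce_2$ for some $a,c\in\Rbb$.

In particular $\partial_xu(z_n)=a\,\partial_xv(z_n)$.
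Averaging the cubes and using $\Ebb u_x^3\neq0$ gives $a=1$.
The matrix $B$ is now unipotent and belongs to a finite group, so $B=I$.
By \eqref{eq:twist}, $u=v$, and $\lambda_W$ is carried by the diagonal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vsa}]
We first identify the range of $\mathcal P$ for an arbitrary finite set
of lags, as in \cite[Sections 2.4 and 4.1]{VSA}.
The functions $d$ and $q$ are continuous, positive and depend on
$\omega$ only through $W(\omega)$.
Since
$$\langle\varphi,\mathcal P\varphi\rangle
  =\norm{q^{-1/2}\mathcal K(\varphi/d)}^2,$$
we have $\mathcal P\varphi=0$ exactly when $\mathcal K(\varphi/d)=0$.
The Gaussian has a strictly positive Fourier transform.
The last condition therefore holds exactly when the image of the signed
measure $(\varphi/d)\sigma$ under $W$ vanishes.
This in turn means that the conditional expectation of $\varphi$ given
$W$ is zero.
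By the spectral theorem, the closed span of the eigenfunctions with
nonzero eigenvalues is the space of square integrable functions of $W$.

We have $W(u,x)=W(\pi(u,x),0)$ and $\pi_*\sigma=\mu$.
Moreover, a Borel map that determines the state generates the Borel
$\sigma$-algebra of $A$ up to null sets.
The first statement now follows from Theorem \ref{thm:ks} and Lemma
\ref{lem:lags}.
For the second, $\Pi_N$ is the conditional expectation given the values
$u(n\Delta t,x)$, $\abs n\leq N$.
By Theorem \ref{thm:ks}, these $\sigma$-algebras increase to the one
generated by $\pi$, up to null sets.
The martingale convergence theorem completes the proof.
\end{proof}

\end{document}
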